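# Nearest Neighbor Preserving Embeddings Below the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Indyk and Naor showed that a random linear map into $O(\log\lambda)$ dimensions preserves approximate nearest neighbors in Euclidean sets with doubling constant $\lambda$. We determine what can be gained by allowing large distortion and nonlinear maps, assuming that the map is drawn independently of the data and that its probability of correctness $P\in(0,1)$ is fixed. Dimension $\Omega(\log\lambda)$ remains necessary, for every target norm, until the distortion has order $\sqrt{\log\lambda}$. At that order one dimension suffices. For maps $\ell_2^d\to\ell_2^{\lfloor\alpha d\rfloor}$ that serve all finite data sets, with $\alpha\in(0,1)$ fixed, the optimal distortion is $\Theta(\sqrt d)$ if $\alpha<P$, and $d^{\frac{1-\alpha}{2(1-P)}+o(1)}$ if $\alpha\ge P$.

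## 1 Introduction

Let $X\subseteq\mathbb R^d$ be finite. A *$c$-approximate nearest neighbor* of a query $q\in\mathbb R^d$ is a point of $X$ whose distance from $q$ is at most $c$ times the smallest possible. Many algorithms for finding one begin by reducing the dimension. Indyk and Naor [9] isolated what this step has to achieve.

**Definition 1.1** ([9]). *Let $Z$ be a normed space. A random map $f:\mathbb R^d\to Z$ is* NN-preserving *for $X$, with distortion $D\ge1$ and probability of correctness $P$, if for each $c\ge1$ and $q\in\mathbb R^d$ the following event has probability at least $P$: every $x\in X$ with*
$$\|f(x)-f(q)\|\le c\min_{y\in X}\|f(y)-f(q)\|$$
*is a $cD$-approximate nearest neighbor of $q$.*

We call $f$ *oblivious* for a class of sets if one distribution serves every set in the class, and *universal* if it serves every finite subset of $\mathbb R^d$. Some such requirement is needed: sending each point to the index of its nearest neighbor in $X$ gives distortion 1 in dimension 1.

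The main theorem of [9] says that a Gaussian matrix with $O(\varepsilon^{-2}\log(2/\varepsilon)\log(1/\delta)\log\lambda)$ rows is oblivious for the sets of doubling constant at most $\lambda$, with distortion $1+\varepsilon$ and probability of correctness $1-\delta$. Can the dimension be pushed below order $\log\lambda$ if we accept more distortion?

For linear maps it cannot. Subsets of $\mathbb R^m$ have $\log\lambda=O(m)$, and a linear map of $\mathbb R^m$ into fewer dimensions has a kernel, which a fine net of distant points detects. Nonlinear maps are different, since a randomly shifted space-filling curve achieves finite distortion in one dimension. We find the trade-off between these extremes. Throughout, $P\in(0,1)$ is fixed and constants may depend on it.

1. **Doubling sets** (Theorem 5.1). There are constants $c_0,C_0>0$ such that the least dimension of an oblivious embedding with distortion $D$, for finite Euclidean sets of doubling constant at most $\lambda$ (where $\lambda\ge2$), is
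$$\Theta(\log\lambda)\ \text{ if }\ 2\le D\le c_0\sqrt{\log\lambda},\qquad\qquad 1\ \text{ if }\ D\ge C_0\sqrt{\log\lambda}.$$
The lower bound holds for every norm on the target.

2. **Arbitrary Euclidean sets** (Theorems 3.1 and 4.1). Fix $\alpha\in(0,1)$ and let $d\to\infty$. The optimal distortion of a universal embedding $\ell_2^d\to\ell_2^{\lfloor\alpha d\rfloor}$ is
$$\Theta(\sqrt d)\ \text{ if }\ \alpha<P,\qquad\qquad d^{\frac{1-\alpha}{2(1-P)}+o(1)}\ \text{ if }\ \alpha\ge P.$$
Distortion $O(\sqrt d)$ is already attained in one dimension.

For example, let $P=1/2$. Then $0.49d$ dimensions are no better than one, up to a constant factor, while $3d/4$ dimensions give distortion $d^{1/4+o(1)}$.

The probability $P$ enters the exponent because the embedding does not know the distance from the query to its neighbor. When dimensions are lost, a volume count forces image distances to shrink faster than the original distances. We show that this excess shrinking can only take place across gaps, that is, across ranges of distances at which the embedding fails. Such gaps can occupy only a $1-P$ fraction of all scales.

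**Earlier work.** The embedding of [9] has been made faster [15] and adapted to near neighbors in $\ell_1$ [6]. The lower bounds for the Johnson–Lindenstrauss lemma [1, 10, 12] concern distance estimates of accuracy $1+\varepsilon$. The recently announced negative solution of the Lang–Plaut problem [14] concerns bi-Lipschitz maps. We know of no earlier dimension lower bound for nonlinear NN-preserving maps of large distortion. The closest result is that of Charikar et al. [5], who showed that $\Theta(\sqrt d)$ is the optimal separation parameter for random partitions of $\ell_2^d$.

The one-dimensional upper bound is essentially known. Shifted quadtrees and orderings were used for nearest neighbor search in [3, 4], and Filtser [8] constructed families of orderings with stretch $\sqrt d$. We include a proof, based on the partitions of [5], because our embedding for $\alpha>P$ builds on it. The new results are the lower bounds and that embedding.

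**Algorithmic implications.** The data structures applied after the embedding in [9] use space exponential in the target dimension. No oblivious embedding can reduce this dimension to $o(\log\lambda)$ with distortion $o(\sqrt{\log\lambda})$. This includes embeddings into $\ell_\infty^k$, a target suggested in [9]. Our own embeddings have very large coordinates, and we make no claim about their efficiency.

## 2 Basic concepts

We write $|\cdot|$ for the Euclidean norm and $V_n(R)$ for the volume of an $n$-dimensional Euclidean ball of radius $R$. Logarithms are to base 2, and $t_+=\max\{t,0\}$. The letter $C$ denotes constants whose value may change from line to line.

**Doubling constant.** The doubling constant of $X$ is the least $\lambda$ such that every ball in $X$ is covered by $\lambda$ balls in $X$ of half the radius. In a $k$-dimensional normed space, a ball of radius $R$ contains at most $(1+2R/t)^k$ points with mutual distances at least $t$. In particular, subsets of $\mathbb R^m$ have doubling constant at most $5^m$.

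**Extension of maps.** For a normed space $Z$, put $\tau=1$ if $Z$ is Euclidean and $\tau=1/2$ otherwise. Suppose that $g$ maps a subset of $Z$ into a Euclidean space and satisfies $|g(z)-g(z')|\le A\|z-z'\|^\tau$. Then $g$ extends to all of $Z$ with the same inequality. This is due to Kirszbraun [11] for $\tau=1$ and to Minty [13] for $\tau=1/2$.

**Random frames.** Take a uniformly random orthonormal basis of an $n$-dimensional Euclidean space. Let $a,b,\nu$ be linear combinations of its vectors, with fixed coefficients, such that $\nu\perp a,b$. Given $a$ and $b$, the vector $\nu$ is uniform on a sphere in $\{a,b\}^\perp$. Hence every vector $W$ determined by $a,b$ satisfies
$$\mathbb E\big[\,|\langle W,\nu\rangle|\ \big|\ a,b\,\big]\le\frac{|W|\,|\nu|}{\sqrt{n-2}}.\tag{1}$$

**Gaussian matrices.** Let $G$ be a $k\times n$ matrix with independent $N(0,1/k)$ entries. Then $\|G\|\le C(1+\sqrt{n/k})$ with probability at least $1-2e^{-k}$ (see [17]). Also, as in [9], for $v\ne0$ and $t>0$,
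$$\Pr[\,|Gv|\le t|v|\,]\le(3t)^k.\tag{2}$$

## 3 The case of arbitrary Euclidean sets: the lower bound

**Theorem 3.1.** *Let $0<\alpha<\alpha'<1$ and $0<P'<P<1$. There is $c_1>0$, depending only on these four numbers, with the following property. If $Z$ is a normed space of dimension $k\le\tau\alpha d$, then every universal embedding $\mathbb R^d\to Z$ with probability of correctness $P$ has distortion*
$$D\ge c_1\,d^{\frac12\min\left\{1,\frac{1-\alpha'}{1-P'}\right\}}.$$

If $\alpha<P$ we may take $\alpha'=P'$ and obtain $D=\Omega(\sqrt d)$. Otherwise we let $\alpha'\downarrow\alpha$ and $P'\uparrow P$. This gives both lower bounds in item 2 of the introduction.

Put $\beta=1/\alpha'$, fix $\beta_1\in(\beta,1/\alpha)$, and set
$$\eta=1-\alpha\beta_1,\qquad \varepsilon=\frac{P-P'}2,\qquad S=\log\sqrt d,\qquad J=\lceil S/\varepsilon\rceil,\qquad h=\log\frac{\kappa\sqrt d}{2500D}.$$
The small constant $\kappa\in(0,1)$ will be chosen in Lemma 3.4. In this section $C$ does not depend on $\kappa,d,D$. We may assume that $d$ is large and $h\ge1$, since otherwise the theorem holds for small enough $c_1$. Note that $2^J\ge d$.

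**Good scales.** Let $T$ be a sufficiently large integer, let $Q=[0,T)^d$, and let $\Gamma=Q\cap2^{-2J}\mathbb Z^d$. Given a realization of the embedding, keep its values on $\Gamma$, make it constant on each half-open grid cube, and extend it periodically to $\mathbb R^d$. Call the result $f$. Let $\mu$ be the image under $f$ of Lebesgue measure on $Q$. This measure has finite support.

For $1\le i\le J$ put $r_i=2^{-i}$ and, using closed balls,
$$s_i(z)=\min\{t\ge0:\ \mu(B_Z(z,t))>V_d(5Dr_i)\}.$$
This function is 1-Lipschitz in $z$ and nonincreasing in $i$.

Choose $x\in Q$ uniformly. Independently, choose a uniformly random orthonormal basis $e_0,\dots,e_{d-1}$, and put $y_i=x+r_ie_i$. Call $i$ *good* if
$$2\|f(y_i)-f(x)\|<s_i(f(x)),$$
and *bad* otherwise.

For large $T$, all the $y_i$ lie in $Q$ with probability at least $1-\varepsilon$. In that case let $q,y\in\Gamma$ be the grid points of the cubes containing $x,y_i$, so that $|q-y|\le2r_i$. Apply Definition 1.1 with $c=2$ to
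$$X=\{y\}\cup\{w\in\Gamma:\ |w-q|>4Dr_i\}.$$
With probability at least $P$, every $w\in X\setminus\{y\}$ satisfies $\|f(w)-f(q)\|>2\|f(y)-f(q)\|$. The cubes of the other grid points lie in a ball of radius $5Dr_i$, so $i$ is then good. By averaging, we can **fix** $f$ so that, over the choice of $x$ and the basis,
$$\mathbb E\,\#\{\text{good indices}\}\ge(P-\varepsilon)J.\tag{3}$$

For a good index $i$, let $i^+$ be the next good index, or $\infty$ if there is none. Given $j$, we call a good index $i\ge j$ a *break for $j$* if
$$\min\{i^+-i,\ S\}\ \ge\ \beta h+(\beta-1)(i-j).\tag{4}$$
Our aim is to show that a good index almost always has a break.

**Fibers.** Fix $j\in\{1,\dots,J\}$. For $0\le p\le J-j$ let $\Lambda_p=2^{\beta_1(h+p)/\tau}$. For $\sigma\in2^{\mathbb Z}$ let
$$U_{p,\sigma}=\{w\in\mathbb R^d:\ s_{j+p}(f(w))\ge\sigma/\Lambda_p\}.$$
Suppose that $s_j(f(x))>0$, as is the case when $j$ is good. Let $p(x)$ be the least $p$ maximizing $\Lambda_ps_{j+p}(f(x))$, and let $\sigma(x)$ be the largest power of 2 not exceeding the maximum. Then $x\in U_{p(x),\sigma(x)}$, and
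$$\|f(y_i)-f(x)\|\le\sigma(x)/\Lambda_{i-j}\qquad\text{for every good } i\ge j.\tag{5}$$

Choose a constant $K\ge10$ so large that $L=\lceil4J/K\rceil$ satisfies $(4K)^L\le d^{1/10}$ for large $d$. For $0\le\ell\le L$ put
$$n_\ell=\lceil d(4K)^{-\ell}\rceil,\qquad E_\ell=\operatorname{span}(e_0,\dots,e_{n_\ell-1}),$$
$$R_{p,\ell}=\kappa r_j\sqrt d\;2^{-\eta p-K\ell},\qquad \sigma_\ell=(1+2^{-\ell})\sigma.$$
Then $n_\ell\ge d^{9/10}>J$, and $(K+2)n_\ell\le n_{\ell-1}$ for $\ell\ge1$.

For any $z\in Z$, take a maximal $(\sigma/\Lambda_p)$-separated subset of $f(U_{p,\sigma})\cap B_Z(z,2\sigma)$. It has at most $(5\Lambda_p)^k$ points. The open balls of radius $\sigma/\Lambda_p$ about them cover this set, and each has $\mu$-measure at most $V_d(5Dr_{j+p})$. Since $\Lambda_p^{k/d}\le2^{h+(1-\eta)p}$, we get
$$\operatorname{vol}\{w\in Q\cap U_{p,\sigma}:\ \|f(w)-z\|\le2\sigma\}\le V_d(R_{p,0}/100).\tag{6}$$

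These fibers have small volume, but to invert $f$ we need them to be concentrated. We arrange this by taking random sections, in the spirit of volume ratio arguments [16].

Let $\ell\ge1$, let $E$ be an $n_\ell$-dimensional subspace, and write $R=R_{p,\ell-1}$. For $a\in\mathbb R^d$ define
$$\begin{aligned}
\mathrm{Near}(a)&=\{w\in(a+E)\cap U_{p,\sigma}:\ |w-a|\le R/25,\ \ \|f(w)-f(a)\|\le\sigma_\ell\},\\
\mathrm{Far}(a)&=\{w\in(a+E)\cap U_{p,\sigma}:\ R/25\le|w-a|\le R,\ \ \|f(w)-f(a)\|\le\sigma_{\ell-1}\}.
\end{aligned}$$
We say that $a$ is *$(p,\sigma,\ell)$-pinned along $E$* if $\mathrm{Near}(a)$ has strictly larger $n_\ell$-dimensional volume than $\mathrm{Far}(a)$.

**Lemma 3.2.** *With probability $1-o(1)$, either $s_j(f(x))=0$, or $x$ is $(p(x),\sigma(x),\ell)$-pinned along $E_\ell$ for some $1\le\ell\le L$.*

*Proof.* We have $R_{0,L}\le\sqrt d\,2^{-4J}$. So, except with probability $2d^{-1/2}$, the ball $B(x,R_{0,L})$ lies in a single grid cube. Fix such an $x$ with $s_j(f(x))>0$, and write $p=p(x)$, $\sigma=\sigma(x)$. Let
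$$F_\ell=\{w\in(x+E_\ell)\cap U_{p,\sigma}:\ |w-x|\le R_{p,\ell},\ \ \|f(w)-f(x)\|\le\sigma_\ell\}.$$
Call level $\ell$ *thin* if $\operatorname{vol}F_\ell\le V_{n_\ell}(R_{p,\ell}/100)$. Level 0 is thin by (6). Level $L$ is not thin, because $F_L$ is a whole ball.

Condition on $E_{\ell-1}$ and suppose that level $\ell-1$ is thin. Write $n=n_{\ell-1}$, $m=n_\ell$ and $R=R_{p,\ell-1}$. Let $\phi(t)$ be the fraction of the sphere of radius $t$ about $x$ in $x+E_{\ell-1}$ that belongs to $F_{\ell-1}$. Thinness says that $\int\phi(t)\,nt^{n-1}dt\le(R/100)^n$. Since $E_\ell$ is a uniformly random subspace of $E_{\ell-1}$,
$$\mathbb E\operatorname{vol}\mathrm{Far}(x)=V_m(1)\int_{R/25}^R\phi(t)\,mt^{m-1}dt\le4^{-n}V_m(R/25)\le2^{-n}V_m(R_{p,\ell}/100).$$
The last step uses $(K+2)m\le n$.

By Markov's inequality, with probability at least $1-L2^{-n_L}$ we have $\operatorname{vol}\mathrm{Far}(x)\le V_{n_\ell}(R_{p,\ell}/100)$ at every level that follows a thin level. Take the first level that is not thin. There $\mathrm{Near}(x)\supseteq F_\ell$ has larger volume than this, so $x$ is pinned. $\square$

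**Lemma 3.3.** *Fix $p$, $\sigma$, $\ell\ge1$, an $n_\ell$-dimensional subspace $E$ and a point $o$. Put $\rho=R_{p,\ell-1}/3$. There is a map $u_\sigma:\mathbb R^d\to E$ with $|u_\sigma|\le\rho$ and*
$$|u_\sigma(a)-u_\sigma(b)|\le6\rho\,2^\ell\left(\frac{\|f(a)-f(b)\|}{\sigma}\right)^\tau\qquad\text{for all }a,b,\tag{7}$$
*such that $|u_\sigma(a)-(a-o)|\le\rho/2$ whenever $a\in o+E$ is $(p,\sigma,\ell)$-pinned along $E$ and $|a-o|=\rho$.*

*Proof.* Let $A$ be the set of these pinned points, which we may assume is nonempty. Put $t=2^{-\ell}\sigma=\sigma_{\ell-1}-\sigma_\ell$. We claim that for $a,b\in A$,
$$\|f(a)-f(b)\|\le t\ \Longrightarrow\ |a-b|\le6\rho/25.\tag{8}$$
Otherwise $2R/25<|a-b|\le2R/3$, where $R=3\rho$. The triangle inequality then gives $\mathrm{Near}(a)\subseteq\mathrm{Far}(b)$ and $\mathrm{Near}(b)\subseteq\mathrm{Far}(a)$. This is impossible when both points are pinned.

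Take a maximal $25^{-1/\tau}t$-separated subset of $f(A)$. For each of its points $z$, choose $a\in A$ with $f(a)=z$ and put $g(z)=a-o$. Then
$$|g(z)-g(z')|\le6\rho\,(\|z-z'\|/t)^\tau.$$
Indeed, this follows from (8) if $\|z-z'\|\le t$, and from $\operatorname{diam}A\le2\rho$ otherwise. Extend $g$ to $Z$, compose it with the nearest point projection onto the ball of radius $\rho$ in $E$, and set $u_\sigma=g\circ f$. This gives (7). For $a\in A$, comparison with the closest point of the separated set gives $|u_\sigma(a)-(a-o)|\le6\rho/25+6\rho/25<\rho/2$. $\square$

The next lemma is the heart of the proof. It follows a discrete analogue of the divergence of $u_\sigma$ from one good scale to the next.

**Lemma 3.4.** *If $\kappa$ is small enough and $d$ is large enough, then for each $j$ the probability that $j$ is good and has no break is at most $\varepsilon$.*

*Proof.* Fix $p$ and $\ell\ge1$. Let $\mathcal A$ be the event that $j$ is good and has no break, that $p(x)=p$, and that $x$ is $(p,\sigma(x),\ell)$-pinned along $E_\ell$. Put
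$$\rho=R_{p,\ell-1}/3,\qquad \omega=\omega_{p,\ell}=\frac{2^\ell(1+\rho/r_j)}{\sqrt{n_\ell}}.$$
We will prove that
$$\Pr[\mathcal A]\le C(p+1)\,\omega.\tag{9}$$
This suffices. Indeed, $\omega_{p,\ell}\le d^{-1/3}+\kappa\,2^{K-\eta p-\ell}$, so the sum of (9) over $p\le J$ and $\ell\le L$ is at most $C\kappa+o(1)$. Lemma 3.2 then finishes the proof.

All our events are periodic in $x$. Modulo $T\mathbb Z^d$, the point $o=x-\rho e_0$ is uniform and independent of the basis. Condition on $o$ and $E_\ell$. Then $e_0,\dots,e_{n_\ell-1}$ is a uniformly random orthonormal basis of $E_\ell$, and
$$x-o=\rho e_0,\qquad y_i-o=\rho e_0+r_ie_i.$$
The maps $u_\sigma$, $\sigma\in2^{\mathbb Z}$, of Lemma 3.3 are now fixed. Write $u=u_{\sigma(x)}$ and
$$\nu_i=\frac{e_i}{r_i}-\frac{e_0}\rho,\qquad \theta_i=\langle u(y_i)-u(x),\nu_i\rangle.$$
Expanding gives the identity
$$\frac{\langle u(x),e_0\rangle}\rho-\theta_j=\Big\langle u(x),\frac{e_j}{r_j}\Big\rangle-\langle u(y_j),\nu_j\rangle\tag{10}$$
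and, for $i<i'$, the identity
$$\theta_i-\theta_{i'}=\Big\langle u(y_i)-u(y_{i'}),\ \nu_i+\frac{e_{i'}}{r_{i'}}\Big\rangle-\Big\langle u(y_i)-u(x),\frac{e_{i'}}{r_{i'}}\Big\rangle+\Big\langle u(y_{i'})-u(x),\frac{e_i}{r_i}\Big\rangle.\tag{11}$$
In each of the five inner products on the right, the second vector is orthogonal to $a-o$ for every point $a$ occurring in the first vector. We can therefore apply (1), once we account for the dependence of $u$ on $\sigma(x)$.

In the first term on the right of (10), $\sigma(x)$ is determined by $x$. For the second term put $s=s_j(f(y_j))$. On $\mathcal A$ we have $2s/3\le s_j(f(x))\le2s$, because $j$ is good and $s_j$ is 1-Lipschitz. Hence $\Lambda_0s/3\le\sigma(x)\le2\Lambda_ps$. Thus $\sigma(x)$ is one of $C(p+1)$ values determined by $y_j$. Summing (1) over these values, and using $\rho|\nu_j|\le1+\rho/r_j$, we get
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\Big|\frac{\langle u(x),e_0\rangle}\rho-\theta_j\Big|\Big]\le C(p+1)\,\omega.\tag{12}$$

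Now let $j\le i<i'\le J$, and consider a term $\langle u(a)-u(b),\nu\rangle$ of (11). If $\mathcal A$ holds and $i,i'$ are good, then by (5) the value $\sigma(x)$ belongs to
$$\Sigma=\{\sigma\in2^{\mathbb Z}:\ \|f(a)-f(b)\|\le2\sigma/\Lambda_{i-j}\}.$$
This set is determined by $a,b$. Summing the geometric series given by (7) yields
$$\sum_{\sigma\in\Sigma}|u_\sigma(a)-u_\sigma(b)|\le C\rho\,2^\ell\Lambda_{i-j}^{-\tau}.$$
Also $\rho|\nu|\le2^{i'-j+1}(1+\rho/r_j)$. So (1) gives
$$\mathbb E\big[\mathbf 1_{\mathcal A}\mathbf 1_{\{i,i'\text{ good}\}}|\theta_i-\theta_{i'}|\big]\le C\omega\,2^{i'-j}\,2^{-\beta_1(h+i-j)}.\tag{13}$$
Call the pair $(i,i')$ *short* if $i'-j<\beta(h+i-j)$. Since $\beta<\beta_1$, the sum of (13) over all short pairs is at most $C\omega$.

Suppose that $\mathcal A$ holds. List the good indices from $j$ on as $j=i_0<i_1<\cdots$. Let $i_t$ be the first of them for which the right side of (4) exceeds $S$. It exists because the last good index is not a break. None of $i_0,\dots,i_{t-1}$ is a break either, so the pairs $(i_0,i_1),\dots,(i_{t-1},i_t)$ are all short. By (5), (7) and the choice of $i_t$,
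$$|\theta_{i_t}|\le|u(y_{i_t})-u(x)|\,|\nu_{i_t}|\le6\omega\sqrt d\;2^{i_t-j}\,2^{-\beta_1(h+i_t-j)}\le6\omega.$$
On the other hand, $x$ is pinned, so $\langle u(x),e_0\rangle\ge\rho/2$. Thus on $\mathcal A$,
$$\frac12\le\Big|\frac{\langle u(x),e_0\rangle}\rho-\theta_j\Big|+\sum_{\substack{(i,i')\text{ short}\\ i,i'\text{ good}}}|\theta_i-\theta_{i'}|+6\omega.$$
Multiplying by $\mathbf 1_{\mathcal A}$ and taking expectations, we obtain (9) from (12) and (13). $\square$

*Proof of Theorem 3.1.* For a good index $i$ put $g_i=\min\{i^+-i-1,S\}$. By (4), the number of indices $j$ for which $i$ is a break is at most
$$\frac{(g_i-\beta(h-1))_+}{\beta-1}\le\vartheta g_i,\qquad\text{where }\ \vartheta=\frac{(1-\beta(h-1)/S)_+}{\beta-1}.$$
The sum of the $g_i$ is at most $S$ plus the number of bad indices. Hence Lemma 3.4 gives
$$\mathbb E\,\#\{\text{good}\}\le\varepsilon J+\vartheta\,\big(\mathbb E\,\#\{\text{bad}\}+\varepsilon J\big).$$
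Together with (3), this implies $P'\le\vartheta(1-P')$. In particular $\vartheta>0$, and
$$\frac1{1-P'}\le1+\vartheta=\frac1{1-\alpha'}\cdot\frac{S-h+1}S=\frac1{1-\alpha'}\cdot\frac{\log(5000D/\kappa)}{\log\sqrt d}.$$
Rearranging proves the theorem. $\square$

## 4 The case of arbitrary Euclidean sets: matching embeddings

**Theorem 4.1.** *Fix $P,\alpha\in(0,1)$. There are universal embeddings of $\ell_2^d$, with probability of correctness $P$,*

1. *into $\mathbb R$, with distortion $O(\sqrt d/(1-P))$;*
2. *into $\ell_2^{\lfloor\alpha d\rfloor}$, with distortion $d^{\frac{1-\alpha}{2(1-P)}+o(1)}$ as $d\to\infty$.*

We first treat a bounded range of distances. Before applying a Gaussian matrix, we push the space onto low-dimensional faces of several grids, so that its image is small enough to avoid the kernel. Pushing onto a skeleton is a classical device of Federer and Fleming [7].

**Lemma 4.2.** *Fix $\alpha\in(0,1)$ and $A,\varepsilon>0$. Let $\Lambda=d^A$ and $k=\lceil\alpha d\rceil$. There is a random map $F:\mathbb R^d\to\ell_2^k$, bounded on bounded sets, such that for any $q,y\in\mathbb R^d$ the following hold with probability $1-o(1)$, uniformly in $q,y$:*

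1. *$|F(y)-F(q)|\le|y-q|$.*
2. *Every $x\in B(q,4\Lambda)$ satisfies $|x-q|\le\Lambda^{1-\alpha}d^\varepsilon\max\{1,|F(x)-F(q)|\}$.*

*Proof.* Fix an integer $M\ge1$ and a number $\beta>1/\alpha$. Constants may depend on $\alpha,A,M,\beta$. Put
$$L=\Lambda^{\alpha/M},\qquad \ell_i=\Lambda^{1-\alpha}L^i,\qquad w_i=L^{-(\beta-1)(M-i)},\qquad\delta=1/\log d.$$

Let $g(t)=\lfloor t\rfloor+\min\{1,(t-\lfloor t\rfloor)/\delta\}$. This function is $(\log d)$-Lipschitz. Call $x\in\mathbb R^d$ *regular* if at most $2\delta d$ of its coordinates have fractional part less than $\delta$. Define $\Phi(x)$ by applying $g$ to each coordinate if $x$ is regular, and by rounding each coordinate down otherwise. In both cases $\Phi(x)$ lies on a face, of dimension at most $2\delta d$, of the unit grid cube containing $x$.

Choose $v\in[0,1]^d$ uniformly and put
$$\Phi_i(x)=\frac{\ell_i}{\sqrt d}\Big(\Phi\Big(\frac{\sqrt d}{\ell_i}x+v\Big)-v\Big),\qquad \Psi(x)=\big(w_i\Phi_i(x)\big)_{i=0}^M\in\mathbb R^{(M+1)d}.$$
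Then $|\Phi_i(x)-x|\le\ell_i$. Let $G$ be an independent $k\times(M+1)d$ Gaussian matrix as in Section 2, and let $F=G\Psi/(C_1\log d)$ for a large constant $C_1$.

With probability $1-o(1)$ we have $\|G\|\le C$ and, by Chebyshev's inequality, all the rescaled and shifted copies of $q$ and $y$ are regular. This gives the first assertion.

For the second assertion fix $v$. We claim that a ball of radius $\ell_i$ can be split into $C^d$ pieces whose images under $\Psi$ have diameter at most $Cw_{i-1}\ell_i$.

A block $i'<i$ of $\Psi$ varies on the whole ball by at most $4w_{i-1}\ell_i$. For $i'\ge i$, the rescaled ball has radius at most $\sqrt d$, so it meets at most $V_d(2\sqrt d)\le C^d$ unit cubes. Each cube has $3^d$ faces. A face of dimension at most $2\delta d$ splits into $d^{O(\delta d)}\le C^d$ sets whose diameter, after scaling back, is at most $w_{-1}=d^{-O(1)}$. Taking a common refinement over the blocks proves the claim.

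Consider a shell $\{x:R\le|x-q|\le2R\}$ with $4\ell_0\le R\le4\Lambda$. Choose $0\le i\le M$ with $4\ell_i\le R\le4L\ell_i$. The shell splits into $(CR/\ell_i)^d$ pieces as in the claim, and we choose a representative $x$ in each. From block $i$ we see that $|\Psi(x)-\Psi(q)|\ge w_iR/2$. By (2), for any constant $C_2$, the probability that some representative has $|G\Psi(x)-G\Psi(q)|\le C_2w_{i-1}\ell_i$ is at most
$$\Big(\frac{CR}{\ell_i}\Big)^d\Big(\frac{6C_2\ell_i}{L^{\beta-1}R}\Big)^k\le C^dL^{d-\beta k}\le\big(CL^{1-\alpha\beta}\big)^d.$$
This is at most $2^{-d}$ for large $d$, because $L$ is a positive power of $d$.

Take $C_2$ large enough to absorb the variation of $G\Psi$ on a piece, and take a union bound over $O(\log d)$ shells. With probability $1-o(1)$,
$$|G\Psi(x)-G\Psi(q)|\ge\frac{w_{-1}}{8L}\,|x-q|\qquad\text{whenever }4\ell_0\le|x-q|\le4\Lambda.$$
So the second assertion holds with the factor
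$$\max\{4\Lambda^{1-\alpha},\ C\Lambda^{\alpha(\beta-1)+\alpha\beta/M}\log d\}.$$
For $\beta$ close to $1/\alpha$ and $M$ large, this is at most $\Lambda^{1-\alpha}d^\varepsilon$ for all large $d$. $\square$

To combine different ranges we use the ball partition of [5], in the periodic form of [2].

**Lemma 4.3.** *For every $d$ and $\Lambda\ge2$ there are an integer $N$ and random maps $\pi:\mathbb R^d\to\mathbb R^d$ and $\chi:\mathbb R^d\to\{1/N,2/N,\dots,1\}$ such that, with $C$ an absolute constant:*

1. *$|\pi(x)-x|\le1$.*
2. *$\pi(x)=\pi(y)$ implies $\chi(x)=\chi(y)$, and the converse holds if $|x-y|\le2\Lambda$.*
3. *$\Pr[\pi(x)\ne\pi(y)]\le C\sqrt d\,|x-y|$ and $\Pr[\pi\text{ is not constant on }B(x,t)]\le Cdt$.*

*Proof.* Take independent uniform points $z_1,z_2,\dots$ of $\mathbb R^d/(2\Lambda+5)\mathbb Z^d$. Choose $N$ so that the unit balls about the first $N$ points cover this torus with probability at least $1/2$, and condition on that event. Given $x$, let $m$ be the least index such that a lift of $z_m$ lies within distance 1 of $x$. Let $\pi(x)$ be this lift and let $\chi(x)=m/N$. The first two assertions are immediate.

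For the third we may assume $|x-y|,t\le1$. Before conditioning, the first point to fall in $B(x,1)\cup B(y,1)$ misses the intersection of these balls with probability at most $2|x-y|V_{d-1}(1)/V_d(1)\le C\sqrt d\,|x-y|$. The first point to fall in $B(x,1+t)$ misses $B(x,1-t)$ with probability at most $2dt$. Conditioning at most doubles these bounds. $\square$

*Proof of Theorem 4.1.* Let $\Lambda\ge2$. Take $\pi,\chi$ from Lemma 4.3, an independent uniform $\xi\in[0,1]$, and an independent random map $F$ into a Euclidean space, bounded on bounded sets. For $j\in\mathbb Z$ put
$$t_j=\Lambda^{j+\xi},\qquad\pi_j(x)=t_j\pi(x/t_j),\qquad v_j(x)=\frac{\pi_j(x)-\pi_{j+1}(x)}{t_j}\in B(0,2\Lambda),$$
$$\psi_j(x)=\big(\chi(x/t_j),\ F(v_j(x))\big).$$
Let $B=1+\operatorname{diam}F(B(0,2\Lambda))$ and $W=10BN\Lambda^2$. Define
$$f(x)=\sum_{j\in\mathbb Z}W^j\big(\psi_j(x)-\psi_j(0)\big).$$
By Lemma 4.3 and the Borel–Cantelli lemma, almost surely $\pi_j$ is constant on each bounded set for all sufficiently large $j$. So the series converges.

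Fix a query $q$. For $x\ne q$ let $m=m(x)$ be the largest index with $\pi_m(x)\ne\pi_m(q)$. Then $|x-q|\le2t_{m+1}$, so $1/N\le|\psi_m(x)-\psi_m(q)|\le B$. In $f(x)-f(q)$ the terms above $m$ vanish, and those below $m$ sum to at most $W^m/(2N)$ in norm. Therefore
$$\tfrac12W^m|\psi_m(x)-\psi_m(q)|\le|f(x)-f(q)|\le\tfrac32W^m|\psi_m(x)-\psi_m(q)|.\tag{14}$$
In particular $f$ is injective, which settles the case $q\in X$.

Otherwise let $y$ be a nearest neighbor of $q$ in $X$, and let $r=|y-q|$. It suffices to bound $|x-q|$ for all $x\neq q$ such that
$$|f(x)-f(q)|\le c\,|f(y)-f(q)|.\tag{15}$$
For an index $j$ determined by $\xi$ and $r$, Lemma 4.3 gives
$$\Pr[m(y)>j\mid\xi]\le C\sqrt d\,r/t_{j+1}.\tag{16}$$
If $m(y)\le j<m(x)$, then (14) and (15) give
$$c\ge\frac{W^{m(x)-j}}{3BN}\ge2\Lambda^{m(x)-j+1}\ge\frac{|x-q|}{t_j}.\tag{17}$$

For part 1, take $\Lambda=2$ and omit $F$. Let $j$ be the least index for which the right side of (16) is at most $1-P$. Then $t_j=O(\sqrt d\,r/(1-P))$, and $m(y)\le j$ with probability at least $P$. On that event, either $m(x)\le j$ and $|x-q|\le4t_j$, or (17) gives $|x-q|\le ct_j$. This proves part 1.

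For part 2, fix $\alpha_1\in(0,\alpha)$, $P_1\in(P,1)$ and $\varepsilon>0$. Let $\Lambda=d^{1/(2(1-P_1))}$, and take $F$ from Lemma 4.2 with parameter $\alpha_1$. For large $d$ the target dimension is $1+\lceil\alpha_1d\rceil\le\lfloor\alpha d\rfloor$.

Choose $j$ with $t_j\le r<t_{j+1}$. Since $\log_\Lambda(t_{j+1}/r)$ is uniform on $(0,1]$, we have $t_{j+1}/r\ge\sqrt d\log d$ with probability $P_1-o(1)$. By (16), with probability at least $P_1-o(1)\ge P$ we have $m(y)\le j$ and the conclusions of Lemma 4.2 hold for the pair $v_j(q),v_j(y)$.

On this event $|v_j(y)-v_j(q)|\le3r/t_j$, so $|f(y)-f(q)|\le5W^jr/t_j$. Let $x$ satisfy (15). There are three cases.

- If $m(x)<j$, then $|x-q|\le2t_j\le2r$.
- If $m(x)>j$, then $|x-q|\le cr$ by (17).
- If $m(x)=j$, then $|F(v_j(x))-F(v_j(q))|\le10cr/t_j$ by (14). Lemma 4.2 gives
$$|x-q|\le t_j\big(|v_j(x)-v_j(q)|+2\big)\le12\,\Lambda^{1-\alpha_1}d^\varepsilon\,cr.$$

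Thus the distortion is at most $12\,d^{\frac{1-\alpha_1}{2(1-P_1)}+\varepsilon}$ for large $d$. Letting $\alpha_1\uparrow\alpha$, $P_1\downarrow P$ and $\varepsilon\downarrow0$ completes the proof. $\square$

## 5 The case of doubling sets

Let $k_P(\lambda,D)$ be the least $k\ge1$ such that, for every $d$, some random map $\mathbb R^d\to\ell_2^k$ is oblivious for the finite sets of doubling constant at most $\lambda$, with distortion $D$ and probability of correctness $P$.

**Theorem 5.1.** *For every $P\in(0,1)$ there are $c_0,C_0>0$ such that for all $\lambda\ge2$:*

1. *If $2\le D\le c_0\sqrt{\log\lambda}$, then $c_0\log\lambda\le k_P(\lambda,D)\le C_0\log\lambda$. The lower bound remains valid if $\ell_2^k$ is replaced by any $k$-dimensional normed space.*
2. *If $D\ge C_0\sqrt{\log\lambda}$, then $k_P(\lambda,D)=1$.*

*Proof.* The upper bound in part 1 is the theorem of [9] quoted in the introduction.

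For the lower bound let $m=\lfloor\log_5\lambda\rfloor$. If $c_0$ is small, the assumption on $D$ forces $m$ to be large. All finite subsets of $\mathbb R^m$ have doubling constant at most $\lambda$, so an oblivious embedding of $\mathbb R^m$ is universal. Suppose that its target has dimension at most $Pm/4$. Theorem 3.1, with $\alpha=P/2$ and $\alpha'=P'=3P/4$, gives $D\ge c_1\sqrt m$ whatever the norm. For small $c_0$ this contradicts the assumption on $D$.

For part 2, apply the embedding of [9] with distortion $3/2$ into $O(\log\lambda)$ dimensions. Follow it by an independent embedding into $\mathbb R$ from part 1 of Theorem 4.1. Give each map probability of correctness $(1+P)/2$. By Definition 1.1, the distortions multiply and the failure probabilities add. $\square$

**Remark 5.1.** The lower bounds use Definition 1.1 only with $c=2$, and only for sets consisting of one point near the query together with the grid points outside a ball. We have not determined the lower order factors in the optimal distortion when $\alpha\ge P$, nor the optimal bounds when $P\to1$ with the dimension.
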